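# Exceptional Metrics and Poles of the Simulated Likelihood on Compact Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the guided Brownian bridge of Jensen, Joshi and Sommer as a function of the left-invariant metric, with the driving noise held fixed. On every compact connected Lie group there is a random set of exceptional metrics for which the guided process misses its target. This set meets every open set of metrics with positive probability. We show that the importance weight is a continuous function with values in $(0,\infty]$ and that its poles are exactly the exceptional metrics. As a result, the maximizers of the simulated likelihood become dense as the number of bridges grows. On $\mathrm{SO}(3)$, a single bridge has poles almost surely. We also give a guiding term for which the simulated likelihood is smooth and its maximizer is consistent.

## 1 Introduction

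Monte Carlo maximum likelihood requires control of the simulated likelihood at all parameters at once. For scalar diffusions, Beskos, Papaspiliopoulos and Roberts [3] obtain such control from an estimator that is bounded and continuous in the parameter. On Lie groups, Jensen, Joshi and Sommer [12] estimate a left-invariant metric by gradient ascent on a likelihood built from guided bridges of Delyon–Hu type [8]. The theory of these bridges [7, 11, 12, 16] treats one metric at a time. We ask what the simulated likelihood looks like as a function of the metric, a question we have not found in the literature. The answer is that it has poles, which are forced by the topology of the group.

The closest probabilistic precedent is the one-dimensional bifurcation model of Bass and Burdzy [2], in which a local time controls the derivative of a flow with discontinuous drift. We use the same principle at the cut locus. Our topological argument is a relative of the obstruction to global attitude stabilization [4], and we combine it with the idea of ensemble control [15].

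Section 2 fixes the notation. Section 3 identifies the poles and proves that they exist. Section 4 draws the consequences for metric estimation, sharpens them on $\mathrm{SO}(3)$, and repairs the estimator.

## 2 Notation and Background

**Lie Groups.** Let $G$ be a compact connected Lie group of dimension $d\ge1$, with identity $e$ and Lie algebra $\mathfrak g$. We realize $G$ as a group of orthogonal matrices. The Frobenius norm $|\cdot|$ is then invariant under multiplication by $G$ on either side.

A *model* is a smooth family of linear isomorphisms $\sigma_\theta\colon\mathbb R^d\to\mathfrak g$, indexed by an open set $\Theta\subseteq\mathbb R^m$. The images $\xi_1,\dots,\xi_d$ of the standard basis are orthonormal for a unique inner product $A_\theta$, which defines a left-invariant metric. We put $V_i(y)=y\xi_i$. Since $G$ is unimodular, the Laplace–Beltrami operator is $\Delta=\sum_iV_i^2$. Gradients $\nabla\phi=\sum_i(V_i\phi)V_i$ are regarded as matrices.

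The model is *full* if $\theta\mapsto A_\theta$ is a submersion into the space of inner products on $\mathfrak g$. For example, take $\theta=A$ and let $\sigma_\theta$ be the symmetric square root or the Cholesky factor of $A^{-1}$.

Throughout, $T>0$ is fixed, $\tau_t=T-t$, and $K\subset\Theta$ is a closed cube. Constants $c,C>0$ may depend on the model, on $T$ and on $K$. Repeated indices are summed, and $\|\cdot\|_p$ is the $L^p(\mathbb P)$ norm.

**Brownian Motion.** One Brownian motion $B$ in $\mathbb R^d$, with filtration $(\mathcal F_t)$, drives all the equations
$$dX^\theta_t=V_i(X^\theta_t)\circ dB^i_t,\qquad X^\theta_0=e.\tag{1}$$
We use three standard facts.

First, solutions of SDEs on $G$ with smooth coefficients are smooth in the parameters, and their derivatives have all moments [14]. Moreover, for a finite random variable $H$,
$$\omega_t:=\sup_{\theta\in K,\ t\le s\le T}|X^\theta_T-X^\theta_s|\le H\tau_t^{1/3}.$$

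Second, let $x^\theta$ solve (1) with $B$ replaced by a piecewise linear path. For every $\eta>0$, the event $\sup_{\theta\in K,\,t\le T}|X^\theta_t-x^\theta_t|<\eta$ has positive probability. This is the support theorem. It is uniform in $\theta$ because the solution is jointly continuous in the initial value $(\theta,e)$ and the driving rough path [10].

Third, suppose that a Banach space valued field on a cube of side $h$ in $\mathbb R^k$ satisfies $\|W^x-W^{x'}\|_p\le M|x-x'|^{1/2}$ for some $p>2k$. By Kolmogorov's criterion [14], it has a uniformly continuous version, whose oscillation has $L^p$ norm at most $C_{p,k}Mh^{1/2}$.

**Guided Bridges.** Fix $v\in G$. Let $r$ be the distance to $v$ in the metric $A_\theta$, and put $f=f_\theta=r^2/2$. The guided process of [12] solves
$$dY_t=V_i(Y_t)\circ\Big(dB^i_t-\frac{u^i_t}{\tau_t}\,dt\Big),\qquad u^i_t=V_if(Y_t),\qquad Y_0=e,\tag{2}$$
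where $V_if=0$ on the cut locus $\operatorname{Cut}_\theta(v)$. Pathwise uniqueness on $[0,T)$ follows from [17], applied in charts. In the normalization of [11, 16], the importance weight is given by
$$\log\varphi_t=\int_0^t\frac{d-\Delta f(Y_s)}{2\tau_s}\,ds+\int_0^t\frac{r(Y_s)}{\tau_s}\,dL_s,\tag{3}$$
where $L$ is the local time at the cut locus. Kendall's Itô formula [13], applied to $f(Y_t)/\tau_t$, turns this into
$$\log\varphi_t=\frac d2\log\frac T{\tau_t}+\frac{f(e)}T-\frac{f(Y_t)}{\tau_t}+\int_0^t\frac{u^i_s}{\tau_s}\,dB^i_s+\int_0^t\frac{f(Y_s)-|u_s|^2}{\tau_s^2}\,ds.\tag{4}$$

In [12], the heat kernel $p_T(e,v)$ is estimated by averaging $(2\pi T)^{-d/2}e^{-f(e)/T}\varphi_T$. Given observations $v_1,\dots,v_n$ and independent Brownian motions $B^{jk}$, the simulated likelihood with respect to Haar measure is therefore
$$\widehat{\mathcal L}(\theta)=\prod_{j=1}^n\Bigg(\frac{\sqrt{\det A_\theta}}{(2\pi T)^{d/2}}\;e^{-d_\theta(e,v_j)^2/2T}\;\frac1N\sum_{k=1}^N\varphi_T^{\theta,v_j}(B^{jk})\Bigg).\tag{5}$$
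As in [3], the same noise is used for every $\theta$.

## 3 Dependence of Guided Bridges on the Metric

**Squared Distance.** The drift in (2) is discontinuous on a set that moves with $\theta$. We first show that its singularities, in both $y$ and $\theta$, are controlled by the Laplacian in (3).

Let $\varrho$ be a smooth probability density on $\mathbb R^m\times\mathfrak g$ supported in a sufficiently small ball around $0$. For $0<\varepsilon\le1$ put
$$f^\varepsilon_\theta(y)=\int f_{\theta+\varepsilon h}\big(\exp(\varepsilon z)\,y\big)\,\varrho(h,z)\,dh\,dz.$$
This is a convolution on $\mathbb R^m\times G$. It applies to distributions, and it commutes with $\partial_\theta$ and with fixed left-invariant vector fields. Since $f$ is Lipschitz in $(\theta,y)$, the function $f^\varepsilon$ is smooth in $(\theta,\varepsilon,y)$, has bounded first derivatives, and tends to $f$ uniformly.

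**Lemma 1.** *There is a constant $C_0$ such that $\kappa:=C_0-\Delta f^\varepsilon\ge1$ on $K\times(0,1]\times G$, and all first derivatives of $V_if^\varepsilon$ in $(\theta,\varepsilon,y)$ are bounded by $C\kappa$. For fixed $\theta$, we have $V_if^\varepsilon\to V_if$ locally uniformly off $\operatorname{Cut}_\theta(v)$.*

*Proof.* Let $E_1,\dots,E_d$ be a fixed basis of left-invariant vector fields. Let $\gamma\colon[0,1]\to G$ be a minimizing geodesic from $v$ to $y$, and put $\zeta=\gamma^{-1}\dot\gamma$.

For a unit vector $x\in\mathfrak g$, the energy of the curve $s\mapsto\gamma(s)\exp(s\lambda x)$ majorizes $f(y\exp\lambda x)$, with equality at $\lambda=0$. Its second derivative in $\lambda\in[-1,1]$ is uniformly bounded. Hence, for some $C'$, the matrix of distributions
$$\mathcal H_{ab}=C'\delta_{ab}-\tfrac12(E_aE_b+E_bE_a)f$$
dominates the identity matrix. Its trace $\mu\ge1$ is thus a measure that dominates every entry. Since $[E_a,E_b]f$ is bounded, we get $|E_aE_bf|\le C\mu$.

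Now suppose that $f$ is differentiable at $(\theta,y)$, as it is almost everywhere. Then $\dot\gamma(1)=\nabla f(y)$. Also $f_{\theta'}(y)\le\frac12\int_0^1A_{\theta'}(\zeta,\zeta)\,ds$, with equality at $\theta'=\theta$, so
$$\partial_\theta f=\tfrac12\int_0^1(\partial_\theta A_\theta)(\zeta,\zeta)\,ds.$$
By left-invariance of the geodesic equation, the path $\zeta$ is a smooth function of $(\theta,\zeta(1))$. Therefore $\partial_\theta f=\Psi(\theta,E_1f,\dots,E_df)$ almost everywhere, with $\Psi$ smooth. Composing a BV map with a Lipschitz function multiplies its variation measure by at most a constant [1]. It follows that $|E_b\partial_\theta f|\le C\mu$.

After convolution, the $y$- and $\theta$-derivatives of $E_bf^\varepsilon$ are bounded by $C\mu^\varepsilon$. The derivative $\partial_\varepsilon E_bf^\varepsilon$ is the $\varrho$-average of the derivative of $E_bf$ along $h\cdot\partial_\theta$ plus the right-invariant field of $z$. That field is a bounded combination of the $E_a$, so the same bound holds.

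Write $\Delta=g^{ab}E_aE_b$, where $(g^{ab})$ is uniformly positive definite. Then
$$c\mu^\varepsilon\le g^{ab}\mathcal H^\varepsilon_{ab}=C'\operatorname{tr}g-\Delta f^\varepsilon,$$
which proves the first claim.

If $y\notin\operatorname{Cut}_\theta(v)$, minimizing geodesics for $(\theta',y')\to(\theta,y)$ converge to the unique one for $(\theta,y)$. The almost everywhere defined functions $E_af$ are thus continuous at $(\theta,y)$, which gives the second claim. ∎

**Joint Continuity.** Near $v$, the function $f$ is smooth in $(\theta,y)$, and $\nabla f(y)=y-v+O(|y-v|^2)$. We fix $\delta\in(0,1/6]$ such that
$$\mathcal O=\{y\in G:|y-v|\le2\delta\}$$
lies in a closed coordinate ball, $f$ is smooth near $K\times\mathcal O$, and on $K\times\mathcal O$
$$|\nabla f(y)-(y-v)|\le\tfrac12|y-v|,\qquad|d-\Delta f(y)|\le C|y-v|.\tag{6}$$
By left-invariance, $\delta$ can be chosen independently of $v$. Put
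$$\Gamma_t=2\log\varphi_t+(C_0-d)\log(T/\tau_t),\qquad W_t=(Y_t,\Gamma_t).$$

**Lemma 2.** *The field $W$ has a version that is continuous on $K\times[0,T)$ and has the following properties.*

*(a) Almost surely, for all $\theta\in K$, the process $\Gamma^\theta$ is non-decreasing, and $Y_tX_t^{-1}$ is locally Lipschitz in $t$ with speed at most $C/\tau_t$. On time intervals where $Y_t\in\mathcal O$,*
$$\frac d{dt}\big(Y_tX_t^{-1}\big)=-\frac{\nabla f(Y_t)X_t^{-1}}{\tau_t},\qquad\frac d{dt}\log\varphi_t=\frac{d-\Delta f(Y_t)}{2\tau_t}.\tag{7}$$

*(b) There is $C_1>0$ such that the following holds for $p>2m$. If $D\subseteq K$ is a cube of side $h$, and $S\le t<T$ is a stopping time with $\max_D\Gamma^\theta_S\le M$ for a constant $M$, then*
$$\Big\|\sup_{\theta,\theta'\in D}\ \sup_{s\le S}|W^\theta_s-W^{\theta'}_s|\Big\|_p\le C_p\,\tau_t^{-2}\big(e^{C_1M}h\big)^{1/2}.$$

*Proof.* For $\vartheta=(\theta,\varepsilon)$, define $Y,u,\varphi,\Gamma$ with $f^\varepsilon$ in place of $f$ and without local time. Then (4) holds with $f^\varepsilon$, and $d\Gamma_t=\kappa(Y_t)\,dt/\tau_t$.

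Let $\partial$ be a derivative in a unit direction of $\vartheta$, and put $J=(\partial Y)Y^{-1}$. Differentiating (2) gives
$$dJ_t=Y_t(\partial\xi_i)Y_t^{-1}\circ\Big(dB^i_t-\frac{u^i_t}{\tau_t}dt\Big)-Y_t\xi_iY_t^{-1}\frac{\partial u^i_t}{\tau_t}\,dt.$$
The martingale part $\mathcal M$ has a bounded integrand, so $R=1+\sup_{t<T}|\mathcal M_t|$ has all moments, uniformly in $\vartheta$. The Itô correction is bounded, and Lemma 1 gives $|\partial u|\le C\kappa(Y)(1+|J|)$. Hence
$$1+|J_t|\le R+C_1\int_0^t(1+|J_s|)\,d\Gamma_s.$$
By Gronwall's inequality,
$$\sup_{s\le t}|\partial Y_s|+\int_0^t|\partial u_s|\,ds\le CRe^{C_1\Gamma_t}.$$

Let $S\le t$ be a stopping time, and let $\mathcal E$ be the supremum of $\|e^{C_1\Gamma_S}\|_{2p}$ over the segment $[\vartheta,\vartheta']$. We integrate along the segment and use the Minkowski and Cauchy–Schwarz inequalities. This shows that both
$$\sup_{s\le S}|Y^\vartheta_s-Y^{\vartheta'}_s|\qquad\text{and}\qquad\int_0^S|u^\vartheta_s-u^{\vartheta'}_s|\,ds$$
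have $L^p$ norm at most $C_p\mathcal E|\vartheta-\vartheta'|$. Both are also bounded by a constant, and $|u^\vartheta-u^{\vartheta'}|^2\le C|u^\vartheta-u^{\vartheta'}|$. Formula (4) and the Burkholder–Davis–Gundy inequality now give
$$\Big\|\sup_{s\le S}|W^\vartheta_s-W^{\vartheta'}_s|\Big\|_p\le C_p\,\tau_t^{-2}\big(\mathcal E\,|\vartheta-\vartheta'|\big)^{1/2}.\tag{8}$$

For fixed $t<T$, formula (4) shows that $\Gamma_t$ has exponential moments of all orders, uniformly in $\vartheta$. By (8) with $S=t$ and Kolmogorov's criterion, $W$ extends continuously to $\varepsilon=0$, and the convergence is almost surely uniform on $K\times[0,t]$. The exponential moments make $\vartheta\mapsto e^{C_1\Gamma_S}$ continuous in $L^{2p}$, so (8) persists at $\varepsilon=0$. Kolmogorov's criterion on $D$ then gives (b).

For $\varepsilon>0$, the identities (7) hold at all times with $f^\varepsilon$ in place of $f$. Since $f^\varepsilon\to f$ in $C^2$ near $K\times\mathcal O$, uniform convergence gives (a).

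It remains to identify the limit for fixed $\theta$. By Girsanov's theorem and the Cauchy–Schwarz inequality, $\mathbb P(Y^{\theta,\varepsilon}_s\in E)\le C_s\,\mathbb P(X^\theta_s\in E)^{1/2}$ for every open set $E$. This bound passes to the limit. Hence $Y^{\theta,0}_s\notin\operatorname{Cut}_\theta(v)$ almost surely for each $s>0$. By Lemma 1, $(u^{\theta,\varepsilon}_s)^i\to V_if(Y^{\theta,0}_s)$ boundedly and almost everywhere. We may therefore pass to the limit in (4) and in the Itô form of (2). ∎

Continuous versions on overlapping cubes agree, so they define one version on $\Theta\times[0,T)$. We use it from now on.

**Poles of the Weight.** The set of *exceptional parameters* is
$$\Sigma=\{\theta\in\Theta:\ Y^\theta_t\text{ does not converge to }v\text{ as }t\uparrow T\}.$$

**Theorem 1.** *For any model and any $v\in G$, the following hold almost surely.*

1. *The limit $\varphi^\theta_T=\lim_{t\uparrow T}\varphi^\theta_t$ exists in $(0,\infty]$ for every $\theta$, and $\theta\mapsto\varphi^\theta_T$ is continuous as a map into $(0,\infty]$.*
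2. *We have $\varphi^\theta_T=\infty$ if and only if $\theta\in\Sigma$. The set $\Sigma$ is closed and has Lebesgue measure zero.*
3. *For all $t$ close to $T$ and all $\theta\in\Sigma\cap K$, we have $\varphi^\theta_t\ge e^{c/(T-t)}$, where $c>0$ is not random.*

*Proof.* Countably many cubes have interiors that cover $\Theta$. On each of them the claims are Lemma 5, which rests on Lemmas 3 and 4. ∎

**Lemma 3.** *Almost surely, the following holds for all $\theta\in K$ and $t_0<T$. If $\omega_{t_0}\le\delta/4$ and $|Y^\theta_{t_0}-v|\le\delta$, then for all $t\in[t_0,T)$ we have $Y^\theta_t\in\mathcal O$ and*
$$|Y^\theta_t-v|\le2\delta(\tau_t/\tau_{t_0})^{1/2}+13H\tau_t^{1/3},\qquad|\log\varphi^\theta_t-\log\varphi^\theta_{t_0}|\le C(1+H).\tag{9}$$

*Proof.* Put $z_t=Y_tX_t^{-1}X_T-v$, so that $|Y_t-v-z_t|\le\omega_t$. While $Y_t\in\mathcal O$ we have $|\nabla f(Y_t)|\le1/2$. By (6) and (7),
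$$|\tau_t\dot z_t+z_t|\le\tfrac12\omega_t+\tfrac12(|z_t|+\omega_t)+\omega_t.$$
Thus $\tau_t\frac d{dt}|z_t|\le-\frac12|z_t|+2\omega_t$, and $|z_t|$ decreases whenever it exceeds $\delta$. Since $|z_{t_0}|\le5\delta/4$, we get $|Y_t-v|\le3\delta/2$, so $Y$ never leaves $\mathcal O$.

Integrating $\frac d{dt}(\tau_t^{-1/2}|z_t|)\le2H\tau_t^{-7/6}$ gives the first bound in (9). The second follows because $|\frac d{dt}\log\varphi_t|\le C|Y_t-v|/\tau_t$. ∎

The next lemma is the main step. It says that, simultaneously for all metrics, a path that is far from $v$ at a late time has a large weight. Put $t_k=T-1/k$.

**Lemma 4.** *There is $a>0$ such that $\mathbb P(|Y^\theta_t-v|\ge\delta/2)\le Ce^{-a/\tau_t}$ for each $\theta\in K$ and $t<T$. There is also $c_1>0$ such that, almost surely, for all large $k$ and all $\theta\in K$,*
$$|Y^\theta_{t_k}-v|\ge\delta\quad\Longrightarrow\quad\Gamma^\theta_{t_k}\ge c_1k-1.$$

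*Proof.* Off the cut locus we have $|u|^2=2f(Y)$. The last two terms of (4) are therefore the logarithm of an exponential martingale, and
$$\mathbb E\big[\varphi_te^{f(Y_t)/\tau_t}\big]=(T/\tau_t)^{d/2}e^{f(e)/T}.$$
Since $\Gamma_t\ge0$, we obtain $\mathbb E[e^{f(Y_t)/\tau_t}]\le C\tau_t^{-C_0/2}$. Markov's inequality gives the first claim.

Choose $c_1$ with $3mC_1c_1<a$, choose $p>3m$, and put $M=c_1k$. Divide $K$ into $\lceil e^{3C_1M}\rceil^m$ equal cubes. For such a cube $D$, with center $\theta_D$, define
$$S_D=t_k\wedge\inf\{s:\max_D\Gamma^\theta_s\ge M\}.$$
Call $D$ *bad* if $|Y^{\theta_D}_{t_k}-v|\ge\delta/2$, or if $|W^\theta_s-W^{\theta'}_s|\ge\delta/2$ for some $\theta,\theta'\in D$ and $s\le S_D$. By the first claim and Lemma 2(b), the probability that some cube is bad is at most
$$Ce^{3mC_1c_1k}\big(e^{-ak}+k^{2p}e^{-pC_1c_1k}\big).$$
This is summable in $k$, so almost surely no cube is bad for large $k$.

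Suppose that $D$ is not bad and that $|Y^\theta_{t_k}-v|\ge\delta$ for some $\theta\in D$. Then $|Y^\theta_{t_k}-Y^{\theta_D}_{t_k}|>\delta/2$, which forces $S_D<t_k$. Hence $\max_D\Gamma_{S_D}=M$, and $\Gamma^\theta_{t_k}\ge\Gamma^\theta_{S_D}\ge M-1$. ∎

**Lemma 5.** *The assertions of Theorem 1 hold on $K$.*

*Proof.* Choose a random $t_*<T$ with $\omega_{t_*}\le\delta/4$. By Lemma 3, $\theta\in\Sigma$ if and only if $|Y^\theta_t-v|>\delta$ for all $t\in[t_*,T)$. The first claim of Lemma 4 then gives $\mathbb P(\theta\in\Sigma)=0$ for each $\theta$. By Fubini's theorem, $\Sigma$ is a null set.

Let $\theta\notin\Sigma$. For some $t_0\ge t_*$ we have $|Y_{t_0}-v|<\delta$ at $\theta$, and hence in a neighborhood of $\theta$. By (6), (7) and (9), $Y_t\to v$ and $\log\varphi_t$ converges, both uniformly in that neighborhood. So $\Sigma$ is closed, and $\varphi_T$ is finite, positive and continuous off $\Sigma$.

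Let $\theta\in\Sigma$. For large $k$ and $t\in[t_k,t_{k+1}]$, Lemma 4 and the monotonicity of $\Gamma$ give
$$2\log\varphi^\theta_t\ge c_1k-C\log k.\tag{10}$$
This proves the third assertion and shows that $\varphi^\theta_T=\infty$.

Finally, let $\theta'\to\theta\in\Sigma$ with $\theta'\notin\Sigma$. Let $k$ be the last index with $|Y^{\theta'}_{t_k}-v|>\delta$. By continuity at fixed times, $k\to\infty$ as $\theta'\to\theta$. The bound (10) holds for $\theta'$ at time $t_{k+1}$, and Lemma 3 applies from that time on. Thus $2\log\varphi^{\theta'}_T\ge c_1k-C\log k-C(1+H)\to\infty$. ∎

**Existence of Exceptional Metrics.** A *word* is a map $\Theta\to G$ of the form
$$P(\theta)=\exp(\sigma_\theta a_1)\cdots\exp(\sigma_\theta a_l),\qquad a_1,\dots,a_l\in\mathbb R^d.$$
A continuous map $g\colon[0,1]^k\to G$ is *essential at $v$* if it sends the boundary to $v$ and represents a non-zero element of $\pi_k(G,v)$.

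**Theorem 2.** *Let the model be full. For every non-empty open set $U\subseteq\Theta$ there is $\beta_U>0$ such that $\mathbb P(\Sigma\cap U\ne\emptyset)\ge\beta_U$ for all targets $v\in G$.*

*Proof.* We use Lemmas 6 and 8 below. Take $K\subset U$. Choose $\eta\le\delta/3$ so small that points with $|y-y'|\le3\eta$ are joined by a unique shortest geodesic of the bi-invariant metric $|\cdot|$, of length at most $2\delta$.

Fix $v_0\in G$, and let $\iota,P,g_0$ be given by Lemma 8 at $v_0$. For $|v-v_0|\le\eta$, the map $g=vv_0^{-1}g_0$ is essential at $v$. On the event of Lemma 6, the maps $g_t(x)=Y^{\iota(x)}_t$ satisfy $|g_{t_0}-g|\le3\eta$. Shortest geodesics give a homotopy from $g$ to $g_{t_0}$ during which the boundary of $[0,1]^k$ stays in $\mathcal O$. By Lemma 3, every $g_t$ with $t\ge t_0$ also maps the boundary into $\mathcal O$.

Suppose that $\Sigma\cap K=\emptyset$. By Lemma 3 and compactness, some $g_t$ maps all of $[0,1]^k$ into $\mathcal O$. As $\mathcal O$ lies in a closed coordinate ball, there is a map $G\to G$ that collapses $\mathcal O$ to $v$ and is homotopic to the identity relative to $v$. Composing our homotopy with it shows that $g$ is trivial in $\pi_k(G,v)$, a contradiction.

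We have obtained a positive lower bound for all $v$ near $v_0$. Compactness of $G$ finishes the proof. ∎

**Lemma 6.** *For each word $P$ and each $\eta>0$ there are $t_0\in(0,T)$ and an event of positive probability, both independent of $v$, on which $\omega_{t_0}\le\delta/4$ and $\sup_K|Y^\theta_{t_0}-P(\theta)|\le\eta$. If $Y$ starts at $y$, the same holds on the same event with $yP(\theta)$ in place of $P(\theta)$.*

*Proof.* By Lemma 2(a), $|Y_{t_0}-Y_0X_{t_0}|\le C\log(T/\tau_{t_0})\le\eta/2$ for small $t_0$. Apply the support theorem to a piecewise linear path that has increments $a_1,\dots,a_l$ on $[0,t_0]$ and is constant afterwards. ∎

For semisimple $\mathfrak g$ with simple ideals $\mathfrak g_j$, define quadratic forms on $\mathbb R^d$ by
$$q_{\theta,j}(a)=-\operatorname{tr}\big(\operatorname{ad}(\sigma_\theta a)^2|_{\mathfrak g_j}\big).$$

**Lemma 7.** *Let $G$ be semisimple and let $D\subset\Theta$ be compact. If the forms $q_{\theta,j}$ are distinct for distinct pairs $(\theta,j)$ with $\theta\in D$, then words are dense in the identity component of $C(D,G)$.*

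*Proof.* The closure $\mathcal W$ of the set of words is a group. By the Trotter product and commutator formulas,
$$\mathfrak l=\{x\in C(D,\mathfrak g):\exp(sx)\in\mathcal W\text{ for all }s\in\mathbb R\}$$
is a closed Lie algebra. It contains the maps $\theta\mapsto\sigma_\theta a$.

The skew-adjoint elements $\theta\mapsto\operatorname{ad}(\sigma_\theta a)$ generate a $C^*$-subalgebra $\mathcal B$ of
$$\mathcal C=\bigoplus_jC\big(D,\operatorname{End}\mathfrak g_j^{\mathbb C}\big),$$
and $\mathcal B$ preserves $\mathfrak l^{\mathbb C}$. The irreducible representations of $\mathcal C$ are the evaluations at the pairs $(\theta,j)$. They remain irreducible on $\mathcal B$, because $\sigma_\theta$ is onto and $\mathfrak g_j^{\mathbb C}$ is simple. They remain pairwise inequivalent, because the forms $q_{\theta,j}$ differ.

For a $C^*$-algebra whose irreducible representations are finite-dimensional, these two properties imply $\mathcal B=\mathcal C$. This is Kaplansky's Stone–Weierstrass theorem [9, §11.1]. In particular, $\mathfrak l$ is a $C(D,\mathbb R)$-module. It contains the frame $\xi_1,\dots,\xi_d$, so $\mathfrak l=C(D,\mathfrak g)$. Exponentials generate the identity component of $C(D,G)$. ∎

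**Lemma 8.** *Let the model be full, $v\in G$ and $\eta>0$. There are $k\in\{1,3\}$, a continuous map $\iota\colon[0,1]^k\to K$, a word $P$, and a map $g$ essential at $v$, such that $|P\circ\iota-g|\le\eta$.*

*Proof.* Suppose first that $G$ is not semisimple. Then it has a character with $\chi(\exp x)=e^{i\alpha(x)}$ and $\alpha\ne0$. Take $\theta_0$ in the interior of $K$, and $a_0$ with $\exp(\sigma_{\theta_0}a_0)=v$.

The norm of $\alpha\circ\sigma_\theta$ is the dual $A_\theta$-norm of $\alpha$, which is not constant on any open set. We can thus find $\theta_1$, as close to $\theta_0$ as we wish, and $a\in\mathbb R^d$ such that $\alpha(\sigma_{\theta_1}a)\ne\alpha(\sigma_{\theta_0}a)$. By compactness of $G\times G$, there are arbitrarily large integers $l$ for which both $\exp(l\sigma_{\theta_i}a)$ are as close to $e$ as we wish.

Put $P(\theta)=\exp(\sigma_\theta a_0)\exp(l\sigma_\theta a)$, and let $\iota$ be the segment from $\theta_0$ to $\theta_1$. There are small $z_0,z_1\in\mathfrak g$ with $P(\theta_i)\exp z_i=v$. The loop
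$$g(s)=P(\iota(s))\exp\big((1-s)z_0+sz_1\big)$$
is then within $\eta$ of $P\circ\iota$. Along it, the argument of $\chi$ changes by $l\,\alpha(\sigma_{\theta_1}a-\sigma_{\theta_0}a)+O(1)$. So $g$ is essential for large $l$.

Now let $G$ be semisimple. Then $\pi_3(G)\ne0$ [6], so there is an essential map $g$ on $[0,1]^3$. Use the negative Killing form as inner product on $\mathfrak g$. The non-zero eigenvalues of $q_{\theta,j}$ are the eigenvalues of the $j$th diagonal block of $A_\theta^{-1}=\sigma_\theta\sigma_\theta^*$. Each block has size at least three.

By fullness, there is an interior point $\theta_0$ of $K$ at which each block has simple spectrum. For $x\in[0,1]^3$ and a small $s>0$, add $sx_1,sx_2,sx_3$ to the three largest eigenvalues of every diagonal block, keeping the eigenvectors and the off-diagonal blocks. A local section of $\theta\mapsto A_\theta$ through $\theta_0$ turns this family into an embedding $\iota\colon[0,1]^3\to K$.

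On $D=\iota([0,1]^3)$, forms with the same $j$ and different $\theta$ have different spectra. Forms with different $j$ have different kernels at $\theta_0$, so they remain distinct when $s$ is small. Since $D$ is contractible, $C(D,G)$ is connected. Lemma 7 gives a word within $\eta$ of $g\circ\iota^{-1}$. ∎

## 4 Consequences for Importance Sampling and Metric Estimation

The two theorems show that adding bridges or observations cannot make global maximization of (5) consistent.

**Corollary 1.** *Let the model be full and the observations arbitrary. For every non-empty open set $U\subseteq\Theta$,*
$$\mathbb P\big(\widehat{\mathcal L}\text{ has no pole in }U\big)\le(1-\beta_U)^{nN}.$$
*Along any sequence $(n,N)$ with $nN$ strictly increasing, the set of maximizers of $\widehat{\mathcal L}$ over $K$ converges almost surely to the whole of $K$ in the Hausdorff distance.*

*Proof.* All weights are positive, so $\widehat{\mathcal L}(\theta)=\infty$ exactly when $\theta$ is exceptional for one of the $nN$ independent bridges. Theorem 2 gives the bound. Now apply the Borel–Cantelli lemma to a countable base of open subsets of the interior of $K$. ∎

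Although $\Sigma$ is a null set, deleting it does not help. By continuity, $\widehat{\mathcal L}$ has infinite essential supremum near each pole. If the bridges are stopped at a time $t$ close to $T$, the poles of a weight appear as finite peaks of height at least $e^{c/(T-t)}$. These statements concern the continuous-time scheme. They do not contradict the experiment in [12], which is a local search with 20 time steps.

**The Group $\mathrm{SO}(3)$.** Here fullness is not needed, so the results also cover diagonal metrics. Spectra are taken with respect to $|\cdot|$.

**Theorem 3.** *Let $G=\mathrm{SO}(3)$ and $v\in G$.*

1. *In any model, suppose that $A_{\theta_0}$ and $A_{\theta_1}$ have different spectra. With positive probability, every path in $\Theta$ from $\theta_0$ to $\theta_1$ contains a pole of $\varphi_T$.*
2. *In the model $\sigma_\lambda=\lambda\sigma$, $\lambda>0$, the set of poles of $\varphi_T$ is almost surely unbounded.*

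*Proof.* Lift $Y^\theta$ to $\mathrm{SU}(2)$, starting from the identity. For $\theta\notin\Sigma$, the lift converges to one of the two preimages $\pm\tilde v$ of $v$. By Lemma 3, the sign is locally constant on $\Theta\setminus\Sigma$.

Lemma 7, applied to $\mathrm{SU}(2)$ and $D=\{\theta_0,\theta_1\}$, gives a word that is close to $\tilde v$ at $\theta_0$ and close to $-\tilde v$ at $\theta_1$. The proof of Lemma 6 applies to the two lifted processes. Together with Lemma 3, it shows that the two signs differ with positive probability. This proves the first claim.

For the second, let $\lambda$ be large and $t=T-\lambda^{-2}$. The vector field $\nabla f$ is unchanged when the metric is scaled. Hence the processes $s\mapsto Y^\lambda_{t+s/\lambda^2}$ and $s\mapsto Y^{2\lambda}_{t+s/\lambda^2}$ solve (2) with horizon $1$ and frames $\sigma$ and $2\sigma$. Their starting points are $\mathcal F_t$-measurable, and their common noise is independent of $\mathcal F_t$.

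For each pair of lifted starting points, Lemma 7 gives a word that carries the pair close to $(\tilde v,-\tilde v)$. The same word works for nearby pairs, so finitely many words suffice. By Lemmas 3 and 6,
$$\mathbb P\big(\Sigma\cap[\lambda,2\lambda]\ne\emptyset\mid\mathcal F_t\big)\ge c,$$
with $c>0$ independent of $\lambda$. For each $M$, the event $\{\Sigma\cap[M,\infty)\ne\emptyset\}$ thus has conditional probability at least $c$ for all $t$ near $T$. By Lévy's zero-one law, it has probability one. ∎

The poles also affect methods that differentiate through the simulation, as is done for other bridge samplers in [5]. The next statement involves only expectations at fixed parameters, so it applies even when the noise is redrawn at each gradient step.

**Corollary 2.** *In the first part of Theorem 3, suppose that the segment $I=[\theta_0,\theta_1]$ lies in $\Theta$. Let $\ell_j$ be random $C^1$ functions on $I$ with $\ell_j(\theta)\to\log\varphi^\theta_T$ in probability for each $\theta$. Then $\int_I\mathbb E|\ell_j'|\to\infty$.*

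*Proof.* By Fatou's lemma, the lower limit is at least the expected variation of $\log\varphi_T$ over any dyadic partition of $I$. Almost surely no dyadic point is a pole. The variations increase under refinement, and they tend to infinity when $I$ contains a pole. ∎

**A Smooth Simulated Likelihood.** We now replace $f$ by a function $F$ that is smooth near $K\times G$ and satisfies, uniformly in $\theta\in K$,
$$F(v\exp x)=\tfrac12A_\theta(x,x)+O(|x|^4),\qquad\mathcal D:=2F-\sum_i(V_iF)^2\ge c\,|y-v|^4\ \text{ on }G.\tag{11}$$
From here on, $Y$ solves (2) with $F$ in place of $f$, and
$$w_t=\exp\int_0^t\Phi_s\,ds,\qquad\Phi_t=\frac{d-\Delta F(Y_t)}{2\tau_t}-\frac{\mathcal D(Y_t)}{2\tau_t^2}.$$
This is the usual weight of a smooth guiding function [7, Proposition 3.1], and guiding by the group logarithm appears in [11]. The ingredient we add is the inequality in (11).

**Theorem 4.** *Functions satisfying (11) exist. For each of them and all $k,p<\infty$, the weight $w_t$ converges almost surely in $C^k(K)$ to a limit $w_T$ with $\mathbb E\|w_T\|^p_{C^k(K)}<\infty$, and*
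$$p_T(e,v)=(2\pi T)^{-d/2}e^{-F(e)/T}\,\mathbb E[w_T].\tag{12}$$
*For fixed observations, the simulated likelihood built from (12) converges almost surely in $C^k(K)$ to the true likelihood as $N\to\infty$. Suppose that the true likelihood has a unique maximizer $\hat\theta$ on $K$, which is interior and has non-singular Hessian. Then the simulated maximizers $\hat\theta_N$ converge to $\hat\theta$ almost surely, and $\sqrt N(\hat\theta_N-\hat\theta)$ has a centered Gaussian limit.*

*Proof.* Existence is Lemma 9. By Lemma 10, $w_t\le Cw_s$ for $s\le t$, and $\mathbb E[w_t|\partial^\alpha_\theta\Phi_t|^p]$ is bounded for all $\alpha$ and $p$. By Jensen's inequality, $\mathbb E[w_t|\int_0^t\partial^\alpha_\theta\Phi_s\,ds|^p]$ is bounded as well.

Each derivative $\partial^\alpha_\theta(w_t\Phi_t)$ is $w_t$ times a polynomial in the quantities $\partial^\beta_\theta\Phi_t$ and $\int_0^t\partial^\beta_\theta\Phi_s\,ds$. Since $w_t\le C$, it is bounded in every $L^p$, uniformly in $\theta$ and $t$. By Sobolev embedding on $K$,
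$$\sup_{t<T}\mathbb E\|w_t\Phi_t\|^p_{C^k(K)}<\infty.$$
As $w_t=1+\int_0^tw_s\Phi_s\,ds$, the convergence and the moment bound follow.

Put $\psi_t=(2\pi\tau_t)^{-d/2}e^{-F/\tau_t}$. Itô's formula gives
$$w_t=\frac{\psi_t(Y_t)}{\psi_0(e)}\exp\Big(\int_0^t\frac{u^i_s}{\tau_s}\,dB^i_s-\frac12\int_0^t\frac{|u_s|^2}{\tau_s^2}\,ds\Big).$$
By Girsanov's theorem, $\psi_0(e)\,\mathbb E[w_t]=\mathbb E[\psi_t(X_t)]$. By (11), $F$ is positive away from $v$ and has Hessian $A_\theta$ at $v$. Laplace's method then shows that the right-hand side tends to $p_T(e,v)$, which proves (12).

The rest follows as in [3]. The strong law of large numbers in the separable Banach space $C^k(K)$ gives convergence of the likelihood, and hence of its maximizers. The central limit theorem and the delta method apply to the simulated score at $\hat\theta$. A Taylor expansion of the score gives the Gaussian limit. ∎

**Lemma 9.** *There is a function $F$ satisfying (11). For any such function, $\nabla F-(y-v)$ and $d-\Delta F$ are $O(|y-v|^2)$, and $\mathcal D=O(|y-v|^4)$.*

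*Proof.* In the coordinate $y=v\exp x$ we have $V_i=\xi_i+\frac12[x,\xi_i]+O(|x|^2)$. For $Q=\frac12A_\theta(x,x)$ this gives
$$\sum_i(V_iQ)^2=2Q+A_\theta(x,[x,x])+O(|x|^4),\qquad\Delta Q=d+\operatorname{tr}\operatorname{ad}x+O(|x|^2).$$
Both middle terms vanish. Also $\nabla Q=vx+O(|x|^2)$. The stated orders follow from $F=Q+O(|x|^4)$.

Let $\phi$ be smooth and concave on $[0,\infty)$ and constant on $[1,\infty)$, with $\phi(0)=0$, $\phi'(0)=1$ and $\phi''(0)<0$. On $[0,1]$,
$$\phi(s)-s\phi'(s)^2\ge\phi(s)-s\phi'(s)\ge cs^2.$$
For large $\lambda$, put $F=\phi(\lambda Q)/\lambda$ where $Q\le1/\lambda$, and extend it to $G$ by the constant $\phi(1)/\lambda$. Where $Q\le1/\lambda$ we have $\mathcal D\ge(2c\lambda-C)Q^2$. Elsewhere $\mathcal D=2\phi(1)/\lambda>0$. ∎

**Lemma 10.** *We have $\Phi_t\le C$. For every multi-index $\alpha$ and every $p<\infty$, the expectation $\mathbb E[w_t|\partial^\alpha_\theta\Phi_t|^p]$ is bounded on $K\times[0,T)$.*

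*Proof.* Put $Z^\alpha_t=\tau_t^{-1/2}\partial^\alpha_\theta(Y_t-v)$. By (11) and Lemma 9,
$$\Phi_t\le C-c|Z^0_t|^4.\tag{13}$$
Fix $k\ge1$ and a positive multiple $\nu$ of $2\,k!$. With $\langle\alpha\rangle=\max(1,|\alpha|)$, define
$$\Lambda=1+\sum_{|\alpha|\le k}|Z^\alpha|^{\nu/\langle\alpha\rangle},\qquad\rho=\Lambda^{1/\nu}.$$
All exponents in $\Lambda$ are even integers, and $|Z^\alpha|\le\rho^{\langle\alpha\rangle}$.

Let $b=\nabla F-(y-v)$, $a_i=y\xi_i$ and $a_0=\frac12y\sum_i\xi_i^2$. Write $[\phi]_\alpha$ for the total derivative $\partial^\alpha_\theta\big(\phi(\theta,Y^\theta_t)\big)$. Then
$$dZ^\alpha=-\frac{Z^\alpha}{2\tau}\,dt+\tau^{-1/2}\big([a_i]_\alpha\,dB^i+[a_0]_\alpha\,dt\big)-\tau^{-3/2}[b]_\alpha\,dt.$$

Extend functions on $G$ to a tubular neighborhood by the nearest-point projection. This preserves orders of vanishing at $v$. Suppose that $\phi=O(|y-v|^l)$ for all $\theta$. A term of the chain rule for $[\phi]_\alpha$ with $j$ derivatives in $y$ is then at most
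$$C\big(\sqrt\tau\,|Z^0|\big)^{(l-j)_+}\,\tau^{j/2}\rho^{|\alpha|},$$
where the factor $\rho^{|\alpha|}$ is absent if $j=0$. For $|\alpha|\le k$ and $0\le i\le d$, Lemma 9 therefore gives
$$|[a_i]_\alpha|\le C\big(1+\sqrt\tau\,\rho^{\langle\alpha\rangle}\big),\qquad|[b]_\alpha|\le C\tau(1+|Z^0|)\rho^{\langle\alpha\rangle},\qquad|\partial^\alpha_\theta\Phi|\le C\rho^{k+4}.\tag{14}$$

By Itô's formula, the drift of $\Lambda$ is at most
$$-\frac{\Lambda-1}\tau+\frac{C\Lambda^{1-2/\nu}}\tau+\frac{C(1+|Z^0|)}{\sqrt\tau}\Lambda\ \le\ -\frac\Lambda{2\tau}+\frac C\tau+\frac{C(1+|Z^0|)}{\sqrt\tau}\Lambda.$$
Young's inequality gives $C\tau^{-1/2}|Z^0|\le c|Z^0|^4+C'\tau^{-2/3}$. In the drift of $w\Lambda$, the term $c|Z^0|^4$ is cancelled by (13). Since $w$ is bounded, $M(t)=\mathbb E[w_t\Lambda_t]$ satisfies
$$M'\le\Big(-\frac1{2\tau}+C\tau^{-2/3}\Big)M+\frac C\tau.$$
As $\tau^{-2/3}$ is integrable, Gronwall's inequality applied to $\tau^{-1/2}M$ shows that $M$ is bounded, uniformly in $\theta$. Now take $\nu\ge p(k+4)$ and use (14). ∎

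Smoothing the guiding term does not remove the exceptional metrics, because the proof of Theorem 2 applies to $F$ as well. It changes their weight instead. An exceptional path satisfies $|Y_t-v|>\delta$ for $t$ near $T$, so (13) gives $w_T=0$. The poles of the original weight are thus replaced by zeros.
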